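# The Peak Age of Information Distribution of a Three-Node Edge Computing Tandem Can Be Nowhere Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliability requirements for status updates are often stated through the distribution of the Peak Age of Information (PAoI). For Poisson updates that cross an exponential link and then a processor with constant service time $b$, Chiariotti, Vikhrova, Soret and Popovski expressed this distribution by an elementary formula on each interval between multiples of $b$. We show that one more node can rule out every formula of this kind. Place a processor with constant service time $a$ before the link, and assume First Come First Serve (FCFS) service, infinite buffers and a stable load. If $a>b>0$ and $b/a$ is irrational, the PAoI distribution function is not infinitely differentiable on any open interval of its support. The same holds for the delay and the time-stationary age. For all other values of $a$ and $b$, the distribution is piecewise analytic. For $a>b>0$, we determine every point at which a derivative jumps, and the first derivative to do so.

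## I. Introduction

Monitoring and control applications depend on recent measurements. The Age of Information (AoI) is the time elapsed since the newest delivered update was generated [2], and the PAoI is its value just before a delivery. A designer who must keep the age below a threshold with a given probability needs its Cumulative Distribution Function (CDF).

In edge computing, updates are both transmitted and processed, so the natural model is a tandem of queues. Chiariotti *et al.* [1] derived the PAoI distribution when an exponential link feeds an exponential or a constant-time processor. Their formulas are piecewise exponential polynomials, with finitely many pieces in every bounded interval. They remark that the method extends to several exponential nodes followed by one deterministic node, and they describe the problem as intractable when the deterministic node is not the last.

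This leaves open whether a better method could give similar formulas for every line of exponential and deterministic nodes. We prove that none can. Our example adds a constant-time stage at the sensor, such as an encoder, to the system of [1]. We call the result the D–M–D tandem, and denote its first and last service times by $a$ and $b$.

The intuition is as follows. Packets held up at the link can keep the last node busy for a long time while the first node is also busy. If $a>b$, the backlog shrinks during this period. A packet with a *small* age can therefore depend on a difference $kb-ja$ with arbitrarily large integers $k$ and $j$, and these differences can be dense. The work lies in showing that the resulting singularities do not cancel in steady state.

For Poisson updates, infinite FCFS buffers and any stable load, our contributions are these:

- The PAoI CDF of the D–M–D tandem is piecewise analytic if and only if $a\le b$ or $b/a$ is rational. Otherwise it is not $C^\infty$ on any open interval of its support. No shorter line of exponential and deterministic nodes behaves in this way.
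- For $a>b>0$, we find the exact order of each singularity, which does not depend on the arrival or link rate. If $b/a$ has reduced denominator $q$, exactly $q$ analytic pieces are needed per interval of length $a$. This number can be exponential in the number of digits of the parameters.
- The same criterion for piecewise analyticity holds with any number of exponential nodes upstream. It therefore applies to two copies of the link–processor tandem of [1] in series.

Section II reviews earlier work, and Section III gives the model and exact equations for the distribution. Section IV treats the D–M–D tandem, and Section V adds upstream nodes. Section VI gives examples, and Section VII concludes.

## II. Related work

Inoue *et al.* [3] expressed the stationary AoI distribution through those of the delay and the PAoI, and solved many single-server models. Yates [4] obtained age distributions for lines of preemptive exponential servers, and Sinha *et al.* [5] studied the PAoI in tandems of exponential servers. Computation and transmission in series were analyzed through average ages in [6], [7]. The closest work is [1], whose model is ours with the first node removed.

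In queueing theory, Friedman [8] reduced lines of constant-time servers to their slowest node. For an $M/G/1$ queue followed by an exponential server, Blanc, Iasnogorodski and Nain [9] found the generating function of the queue lengths, and Boxma and Daduna [10] studied the joint sojourn times. More recently, Ciucu and Mehri [11] gave polynomial-exponential bounds on tandem delay tails. Cao, Hu and Wang [12] proved Niu's monotonicity conjecture for two nodes with a deterministic first server.

We use several known tools. The maximum-over-paths formula for departure times appears in Tembe and Wolff [13], and reading it backwards is the reversal idea of Muth [14]. Conditioning on service times and integrating out the Poisson input is the approach of Baccelli and Schmidt [15] and of Ayhan and Seo [16]. Our equation (8) is a version of Erlang's equation for the $M/D/1$ waiting time. The busy-period description of $M/D/1$ departures is classical, and is also used in [12].

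Other kinds of irregularity are known. Shapiro and Wardi [17] showed that a steady-state mean can be nondifferentiable on a dense set of *parameter* values. Brázdil *et al.* [18] gave Petri nets with deterministic delays whose time averages fail to exist. We know of no earlier Poisson-fed line of exponential and deterministic servers whose delay or age distribution has been shown to be nowhere smooth.

## III. System model

Packets are generated by a Poisson process of rate $\lambda$ and cross three FCFS nodes with infinite buffers. Service takes time $a>0$ at node 1 and $b\ge0$ at node 3. Service times at node 2 are independent exponentials of rate $\mu$, independent of the arrivals. We assume $\lambda\max(a,b,1/\mu)<1$, put $\rho=\lambda a$, and work in steady state.

Packets are numbered backwards: packet $0$ is tagged, and packet $l$ is the $l$-th before it. Packet $l$ is generated at $g_l$, leaves node 1 at $e_l$, and has service time $S_l$ at node 2. If packet $0$ is delivered at $r_0$, the delay and the PAoI are
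$$T=r_0-g_0,\qquad \Delta=r_0-g_1 .$$
Their CDFs are $P_T$ and $P_\Delta$. Define
$$C_0=S_0,\qquad C_l=\max(C_{l-1},lb)+S_l=\max_{0\le i\le l}(ib+S_i+\dots+S_l),\tag{1}$$
$$N_m=\max_{0\le l\le m}(C_l-la),\qquad O_m=N_m+(m+1)a+b .$$
Unrolling the FCFS recursions gives
$$e_l=\sup_{m\ge l}\,[g_m+(m-l+1)a],\qquad r_0=b+\sup_{l\ge0}(e_l+C_l)=\sup_{m\ge0}(g_m+O_m).\tag{2}$$

**Definition 1.** A set of reals is *locally finite* if it has finitely many points in every bounded interval. A function is *piecewise analytic* if it is real analytic outside such a set. An *exponential polynomial* is a finite sum of terms $cy^ne^{\alpha y}$.

**Definition 2.** A function $f$ is *tame* at $y$ if, for every $s$, it is $C^s$ with bounded $s$-th derivative on some punctured neighborhood of $y$. All jumps
$$J_sf(y)=f^{(s)}(y+)-f^{(s)}(y-)$$
then exist. The *order* of $f$ at $y$ is the least $s$ with $J_sf(y)\ne0$, or $\infty$ if there is none.

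A function of finite order at $y$ is not $C^\infty$ on any neighborhood of $y$. By the Leibniz rule, a product of factors of order at least $s$ has order at least $s$. If all factors but one have larger order, the jump $J_s$ of the product is obtained by replacing that one factor with its jump.

### A. Conditioning on the service times

Let $S=(S_0,S_1,\dots)$. We call any exponential polynomial $\omega$ a *weight*, and set
$$\psi_m(t)=\Pr(g_n+O_n\le g_m+t\ \text{ for all } n\ge m\mid S),$$
$$\varphi_m^\omega(y)=\mathbb E\big[\omega(S_0)\,\psi_m(y+(m+1)a+b)\big].$$
The integrand vanishes unless $S_0\le y$, so $\varphi_m^\omega(y)=0$ for $y\le0$. We usually omit the superscript.

For an exponential polynomial $h$, we can write $h(y+a-v)$ as a finite sum $\sum_i\alpha_i(y)\omega_i(v)$ of products of exponential polynomials. Put
$$G_h(y)=\mathbb E\big[h(y+a-S_0)\,\psi_1(2a+b+y)\big]=\sum_i\alpha_i(y)\varphi_1^{\omega_i}(y).\tag{3}$$
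In the event $\Delta\le t$, the term $m=0$ of (2) requires $g_0-g_1\le t-O_0$. The interval $g_0-g_1$ is independent of $S$ and of the earlier interarrival times. Therefore
$$P_T(a+b+y)=\varphi_0^{1}(y),\qquad P_\Delta(2a+b+y)=G_h(y)\ \text{ with } h(x)=1-e^{-\lambda x}.\tag{4}$$

### B. The idle times of the first node

We use the following standard facts about the $M/D/1$ queue (see, e.g., [12, Lemma 1]). A packet finds node 1 empty with probability $1-\rho$. Given that it does, the preceding idle periods $\xi_1,\xi_2,\dots$ and busy-period sizes $Z_1,Z_2,\dots$ are all independent. Each $\xi_n$ is exponential with rate $\lambda$, and
$$\Pr(Z_n=z)=\beta_z=e^{-\rho z}(\rho z)^{z-1}/z!,\qquad z\ge1 .$$
This law has mean $1/(1-\rho)$ and an exponential tail. Thus, given that packet $m$ finds node 1 empty,
$$e_m-e_{m+i}=ia+\Theta_i,\tag{5}$$
where $\Theta_i=\xi_1+\dots+\xi_n$ for $Z_1+\dots+Z_{n-1}<i\le Z_1+\dots+Z_n$. By the strong law, $a+\Theta_i/i\to1/\lambda$.

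### C. An auxiliary birth process

Let $X(t)$ be a birth process on $\{0,1,\dots\}$, independent of $\Theta$. It jumps from $n$ to $n+1$ at rate $\mu$ when $t\ge nb$, and cannot leave $n$ earlier. Started from $0$, its jump times have the law of $C_0,C_1,\dots$, and we identify the two. Then $C_l\le t$ is equivalent to $X(t)>l$.

Let $Q(t)$ be the generator and $V(t)$ the transition matrix from time $0$ to time $t$, equal to the identity for $t\le0$. Column vectors carry the supremum norm, row vectors the $\ell^1$ norm, and matrices the induced norm. In particular $\|Q(t)\|\le2\mu$. The matrix $V(t)$ is a finite product of matrix exponentials, so it is invertible. For $t\le t'$, the matrix $V(t)^{-1}V(t')$ is stochastic.

Let $\delta_n$ be the $n$-th unit column vector, and let $\Pi_l$ be the diagonal projection onto the states larger than $l$. Define
$$A_l(y)=V(y+la)\,\Pi_l\,V(y+la)^{-1}.$$
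For an event $\mathcal E$, let $\pi(\mathcal E)$ be the vector of its probabilities, indexed by $X(0)$. If $\mathcal E$ depends only on $\Theta$ and on $X$ from time $t$ onwards, then $V(t)^{-1}\pi(\mathcal E)$ lists its probabilities indexed by $X(t)$. For $t=y+la$, this gives
$$A_l(y)\,\pi(\mathcal E)=\pi\big(\mathcal E\cap\{X(y+la)>l\}\big).$$

Define row vectors, which vanish for $y\le 0$, by
$$L_0(y)=\int_0^y\omega(v)\,\delta_0^{\mathsf T}A_0'(v)\,dv,\qquad L_m=L_0A_1\cdots A_m .$$
If $\mathcal E$ depends only on $\Theta$ and on $X$ from time $y+ma$ onwards, the preceding rule yields
$$L_m(y)\,\pi(\mathcal E)=\mathbb E[\omega(S_0);\ N_m\le y,\ \mathcal E].\tag{6}$$
Finally, put
$$\mathcal E_l(y)=\{X(y+ia+\Theta_{i-l+1})>i\ \text{ for all } i\ge l\},\qquad I_l(y)=\pi(\mathcal E_l(y)).$$

**Theorem 1.** *For $l\ge1$, the vector $I_l$ is continuously differentiable, and*
$$I_l'=\lambda I_l-\lambda\sum_{z\ge1}\beta_z\,A_l\cdots A_{l+z-1}\,I_{l+z}.\tag{7}$$
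*For $m\ge0$ and every weight,*
$$\varphi_m(y)=\int_0^y\big[\lambda\varphi_m(v)-\lambda\varphi_{m+1}(v-a)+f_m(v)\big]\,dv,\qquad f_m=(1-\rho)L_m'I_{m+1}.\tag{8}$$

*Proof.* Conditioning on $\xi_1$ and $Z_1$ gives
$$I_l(y)=\int_y^\infty\lambda e^{-\lambda(v-y)}\sum_{z\ge1}\beta_z\,(A_l\cdots A_{l+z-1}I_{l+z})(v)\,dv .$$
Each product is a vector of probabilities, so every $I_l$ is Lipschitz. The series converges uniformly and is therefore continuous. Differentiation gives (7).

For (8), define $\chi_m$ as $\psi_m$, but with only the conditions $n>m$. Then
$$\psi_m(t)=\chi_m(t)\mathbf 1\{O_m\le t\},\qquad \chi_m(t)=\int_t^\infty\lambda e^{-\lambda(u-t)}\psi_{m+1}(u)\,du .$$
Both $\psi_m$ and $\psi_{m+1}$ vanish before $O_m$, so
$$\psi_m(t)=\chi_m(O_m)\mathbf 1\{O_m\le t\}+\lambda\int_0^t(\psi_m-\psi_{m+1})(u)\,du.\tag{9}$$
The event defining $\chi_m(O_m)$ is
$$g_n+(n-m)a+C_l-la\le g_m+N_m\qquad\text{for all } n>m,\ l\le n .$$
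By (2), the conditions with $l\le m$ say that $e_{m+1}\le g_m$, that is, packet $m$ finds node 1 empty. The conditions with $l>m$ say that $e_l+C_l\le g_m+(m+1)a+N_m$. Using $e_m=g_m+a$ and (5), they become $C_l\le N_m+la+\Theta_{l-m}$.

At $t=y+(m+1)a+b$, the first term of (9) thus has weighted expectation
$$(1-\rho)\,\mathbb E[\omega(S_0);\ N_m\le y,\ \mathcal E_{m+1}(N_m)].$$
By linearity, we may assume $\omega\ge0$ on $[0,y]$. Partition $[0,y]$ at points $y_i$, with mesh at most $a$. The events $\mathcal E_{m+1}(v)$ increase with $v$. By (6), the last expectation lies between the two sums
$$\sum_i\big(L_m(y_i)-L_m(y_{i-1})\big)I_{m+1}(y_i^*)$$
obtained with $y_i^*=y_{i-1}$ and with $y_i^*=y_i$. Since $L_m$ is locally Lipschitz and piecewise analytic, both sums converge to $\int_0^yL_m'I_{m+1}$. Taking weighted expectations in (9) proves (8). ∎

## IV. PAoI distribution for the D–M–D tandem

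We first locate the singularities of the matrices $A_l$, and then control the infinite system (7). The points $kb-la$ with integer $k\ge l$ are the *breakpoints of $A_l$*. A *breakpoint* is a breakpoint of some $A_l$, $l\geq 0$.

**Lemma 1.** *The matrix $A_l$ is continuous. Away from its breakpoints it is analytic, with*
$$\|V(y+la)^{-1}A_l^{(s)}(y)V(y+la)\|\le(4\mu)^s.\tag{10}$$
*If $b>0$ and $d=k-l\ge0$, its order at $kb-la$ is $d+1$, and*
$$J_{d+1}A_l=(-1)^d\mu^{d+1}\,V(kb)\,\delta_l\,\gamma^{\mathsf T}\,V(kb)^{-1},\qquad \gamma=\begin{cases}\delta_{k+1},&k=l,\\ \delta_{k+1}-\delta_k,&k>l.\end{cases}\tag{11}$$

*Proof.* On an interval where $Q$ is constant, $V'=VQ$ gives $A_l^{(s)}=V\,\mathrm{ad}_Q^s(\Pi_l)\,V^{-1}$, where $\mathrm{ad}_Q(B)=QB-BQ$. This implies (10).

Before time $lb$, the matrices $Q$ and $\Pi_l$ commute, so $A_l=\Pi_l$. From time $lb$ onwards, $\mathrm{ad}_Q(\Pi_l)=\mu\delta_l\delta_{l+1}^{\mathsf T}$. This proves (11) for $k=l$, and gives, for $s\ge1$,
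$$\mathrm{ad}_Q^s(\Pi_l)=\mu\sum_{i=0}^{s-1}\binom{s-1}{i}Q^{s-1-i}\,\delta_l\,\delta_{l+1}^{\mathsf T}(-Q)^i .$$

Let $k>l$. At time $kb$, only row $k$ of $Q$ changes, from zero to $\mu\gamma^{\mathsf T}$. The columns $Q^i\delta_l$ are supported on $\{0,\dots,l\}$ and do not change. For $i<d$, the row $\delta_{l+1}^{\mathsf T}Q^i$ does not change either, and its last nonzero entry is $\mu^i$, in position $l+1+i$. For $i=d$, the row therefore changes by $\mu^d\gamma^{\mathsf T}$. Hence the first jump occurs at $s=d+1$, in the term $i=d$, and equals (11). ∎

**Lemma 2.** *There is a constant $c=c(\lambda,\mu,a)$ with the following property. If every $A_l$ is $C^n$ on an open interval, then every $I_l$ is $C^{n+1}$ there, and*
$$\|I_l^{(s)}(y)\|\le\|V(y+la)^{-1}I_l^{(s)}(y)\|\le c^s s!\qquad(0\le s\le n+1).$$
*The series in (7) converges uniformly on the interval after up to $n$ differentiations.*

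*Proof.* The first inequality holds because $V$ is stochastic. Since $\beta$ has an exponential tail, we can choose $c$ so that
$$\lambda\Big(1+\sum_z\beta_ze^{4\mu z/c}\Big)\le c .$$
We use induction on $s$, for all $l$ at once. For $s=0$, the vector $V(y+la)^{-1}I_l(y)$ consists of probabilities.

Suppose the claim holds up to some $s\le n$. Differentiate $A_l\cdots A_{l+z-1}I_{l+z}$ a total of $s$ times, and multiply on the left by $V(y+la)^{-1}$. Each Leibniz term consists of factors bounded in (10), separated by stochastic matrices $V(y+ia)^{-1}V(y+(i+1)a)$, and a final vector bounded by the induction hypothesis. The total norm is at most
$$\sum_{i=0}^s\binom si(4\mu z)^{s-i}c^i\,i!\le c^s s!\,e^{4\mu z/c}.$$
The differentiated series thus converges uniformly. Equation (7) then shows that $I_l$ is $C^{s+1}$, with the bound $c^{s+1}s!$. ∎

Equation (8) shifts breakpoints by multiples of $a$. The relevant set is therefore
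$$\mathcal B=\{kb-ja:\ k,j\in\mathbb Z,\ k\ge0,\ j\le k\}\cap[0,\infty).$$

### A. The first node is at least as fast as the last, or their times are commensurate

**Theorem 2.** *Suppose that $a\le b$ or that $b/a$ is rational, allowing $b=0$. Then $\mathcal B$ is locally finite, and $P_T(a+b+y)$, $P_\Delta(2a+b+y)$ and every $G_h(y)$ are analytic for $y\notin\mathcal B$. If $a<b$, they are exponential polynomials between consecutive points of $\mathcal B$.*

*Proof.* If $b/a$ is rational, the breakpoints and $\mathcal B$ lie in a lattice. If $a<b$, they are locally finite because $kb-ja=k(b-a)+(k-j)a$.

On an interval without breakpoints, the bounds of Lemma 2 hold for every $s$. Hence all $I_l$, and all $f_m$, are analytic there. If $y>0$ is outside $\mathcal B$, none of the points $y-ia$, $i\ge0$, is a breakpoint. For $p\in\{0,1\}$, the function $\varphi_{p+i}(\cdot-ia)$ vanishes near $y$ when $ia>y$. Descending induction on $i$ in (8) shows that $\varphi_p$ is analytic near $y$. Now apply (3) and (4).

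Let $a<b$. Restrict attention to $y\le Y$, and choose $n$ with $n(b-a)>Y$. For $l\le n$ we have $y+la<nb$. Thus $A_l(y)$ is block diagonal with respect to $\{0,\dots,n\}$ and its complement, and $A_n(y)=\Pi_n$ vanishes on the first block.

On that block, equation (7) for $l\le n$ retains only the terms with $l+z\le n$. This is a finite triangular system with constant diagonal $\lambda$. Between breakpoints, its coefficients are exponential polynomials, and hence so are its solutions. The row $L_m$ is supported on the first block for $m<n$, and is zero for $m\ge n$. Each $f_m$ is therefore an exponential polynomial between breakpoints. The same descending induction completes the proof. ∎

### B. The first node is slower than the last

In this subsection $a>b>0$. We will use the following observation:
$$\text{if } kb-ja=k'b-j'a \text{ and } k'>k,\quad\text{then } j'>j \text{ and } k'-j'>k-j.\tag{12}$$
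Indeed, $j'-j=(k'-k)b/a$ lies strictly between $0$ and $k'-k$.

The next lemma determines the signs of the leading jumps. These signs are what prevents cancellation.

**Lemma 3.** *Each $f_m$ is tame everywhere. It has infinite order at $x$ if $x<0$ or if $x$ is not a breakpoint. Otherwise, write $x=kb-la$ with $k\ge l\ge0$ and $k$ minimal, and put $d=k-l$.*

1. *If $l\le m$, the order of $f_m$ at $x$ is at least $d$. If also $\omega>0$ on $[0,x]$, then $(-1)^dJ_df_m(x)>0$.*
2. *If $l>m$, the order of $f_m$ at $x$ is at least $d+2$. If also $\omega>0$ on $[0,x]$, then $(-1)^{d+1}J_{d+2}f_m(x)>0$.*

*Proof.* **Regularity.** By Lemma 1, the points where some $A_i$ fails to be $C^n$ have the form $d'b-i(a-b)$, with $0\le d'<n$ and $i\ge0$. For each $n$, these points form a locally finite set. By Lemma 2, all $I_i$ and all $f_m$ are tame everywhere, and jumps in (7) can be computed term by term. The orders are infinite away from breakpoints. For $x<0$, the row $L_m$ vanishes near $x$.

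Now let $x=kb-la\ge0$ be as stated. By (12), every $A_i$ with $i\ne l$ has order at least $d+2$ at $x$, and those with $i<l$ are analytic near $x$. All $A_i$ are $C^d$ on a common neighborhood of $x$, so all $I_i$ have order at least $d+2$.

**The leading jumps.** For $n\ge l$, set
$$\eta_n=V(kb)^{-1}(A_{l+1}\cdots A_nI_{n+1})(x),$$
where empty products are the identity. If $l\le m$, the row $L_m$ has order at least $d+1$. Hence $f_m$ has order at least $d$, and (11) gives
$$J_df_m(x)=(1-\rho)(-1)^d\mu^{d+1}\,U\,\gamma^{\mathsf T}\eta_m.\tag{13}$$
Here $U=\omega(x)e^{-\mu x}$ if $l=0$, and $U=L_{l-1}(x)V(kb)\delta_l$ if $l\ge1$.

If $l>m$, the row $L_m$ is analytic near $x$, so $f_m$ has order at least $d+2$. In equation (7) for $I_{m+1}$, the factor $A_l$ occurs exactly in the terms with $z\ge l-m$. Therefore
$$J_{d+2}f_m(x)=(1-\rho)\lambda(-1)^{d+1}\mu^{d+1}\,\widetilde U\sum_{z\ge l-m}\beta_z\,\gamma^{\mathsf T}\eta_{m+z},\tag{14}$$
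where $\widetilde U=(L_m'A_{m+1}\cdots A_{l-1})(x)V(kb)\delta_l$. Assume now that $\omega>0$ on $[0,x]$. It remains to show that $U$, $\widetilde U$ and $\gamma^{\mathsf T}\eta_n$ are positive.

**Positivity of $U$ and $\widetilde U$.** The case $l=0$ is immediate. If $l\ge1$, then $x>0$, because the minimal representation of $0$ is $k=l=0$. By (6),
$$U=\mathbb E[\omega(S_0);\ N_{l-1}\le x,\ X(kb)=l],$$
$$\widetilde U=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb E\big[\omega(S_0);\ x-\varepsilon<N_m\le x,\ \ C_i\le x+ia\ \text{ for } m<i<l,\ \ X(kb)=l\big].$$
Consider the event
$$x-\varepsilon<S_0\le x,\qquad S_1,\dots,S_{l-1}\le a-b,\qquad S_l>kb .$$
On it, (1) gives $C_i\le x+ia$ for all $i<l$, and $C_{l-1}<kb<C_l$. It is thus contained in the event defining $U$ and, when $l>m$, in the event defining $\widetilde U$. For small $\varepsilon$, its probability is at least a positive constant times $\varepsilon$. Both quantities are therefore positive.

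**Positivity of $\gamma^{\mathsf T}\eta_n$.** The vector $\eta_n$ lists, by the value of $X(kb)$, the probabilities of an event
$$\{X(u_i)>i\ \text{ for all } i>l\}.$$
The deadlines $u_i$ are finite and independent of $X$. They satisfy $u_i/i\to1/\lambda$ and
$$u_i\ge kb+(i-l)a\ge ib+(a-b).$$

Start from $X(kb)=k+1$. The deadlines with $i\le k$ are already met, and the later jump times follow the recursion (1) with $C_k=kb$. By the strong law, $C_i/i\to\max(b,1/\mu)<1/\lambda$. So there is an $M>k$ such that $\{C_i\le u_i\text{ for all }i>M\}$ has positive probability.

This event is decreasing in each of the independent variables $S_i$. Its probability therefore remains positive after conditioning on $S_{k+1},\dots,S_M\le\min(b,a-b)$. Under this condition, $C_i=ib+S_i\le u_i$ for $k<i\le M$. Hence $\eta_n[k+1]>0$, which settles the case $k=l$.

If $k>l$, start a second process from $X(kb)=k$, with $C_k=kb+S_k$ and the same later service times. Its jumps occur no earlier, so it meets all deadlines only if the first process does. Given the deadlines and the later service times, the event $S_k>u_k-kb$ has positive probability and makes the second process fail. Thus $\eta_n[k]<\eta_n[k+1]$.

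Equations (13) and (14) now give the stated signs. ∎

For $p\in\{0,1\}$, define
$$R_p(k,j)=\begin{cases}k-j+1,&j\le p,\\ k-j+3,&j>p.\end{cases}$$

**Theorem 3.** *Let $a>b>0$. Write $y\in\mathcal B$ as $y=kb-ja$ with $k\ge0$ minimal. Then $P_\Delta$ has order exactly $R_1(k,j)$ at $2a+b+y$, and $P_T$ has order exactly $R_0(k,j)$ at $a+b+y$. At all other points, these functions are tame with infinite order.*

*Proof.* Fix $p\in\{0,1\}$ and put $\Phi_i(v)=\varphi_{p+i}(v-ia)$. These functions are continuous, and $\Phi_i$ vanishes near $y$ when $ia>y$. By (8) and descending induction, they are all tame at $y$, and
$$J_{s+1}\Phi_i(y)=\lambda J_s\Phi_i(y)-\lambda J_s\Phi_{i+1}(y)+J_sf_{p+i}(y-ia).$$
Suppose that, for some $R\ge1$ and every $i\ge0$, the order of $f_{p+i}$ at $y-ia$ is at least $R-1-i$. The recursion then shows that $\Phi_i$ has order at least $R-i$, and that
$$J_R\varphi_p(y)=\sum_{i=0}^{R-1}(-\lambda)^i\,J_{R-1-i}f_{p+i}(y-ia).\tag{15}$$
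For $y\notin\mathcal B$, Lemma 3 gives this hypothesis for every $R$, so the order is infinite.

Let $y\in\mathcal B$ and $R=R_p(k,j)$. Only the indices $i$ for which $y-ia$ is a nonnegative breakpoint matter. For such an index, let $k'b-l'a$ be the minimal representation in Lemma 3, and put $j'=l'-i$. Then $y=k'b-j'a$ and $k'-l'=k'-j'-i$. Moreover, $l'\le p+i$ if and only if $j'\le p$. By Lemma 3, the order of $f_{p+i}$ at $y-ia$ is at least
$$R_p(k',j')-1-i .$$
We have $k'\ge k$, and (12) gives $R_p(k',j')>R$ if $k'>k$. Hence (15) holds for every weight, and only indices with $(k',j')=(k,j)$ contribute. These are the $i\ge0$ with $j+i\ge0$ and $y-ia\ge0$. They satisfy $i\le k-j\le R-1$, and they include $i=\max(0,-j)$.

If $\omega>0$ on $[0,y]$, each of these terms is nonzero by Lemma 3. Its sign is
$$(-1)^i(-1)^{k-j-i}=(-1)^{k-j}\quad\text{if } j\le p,$$
and is $(-1)^{k-j+1}$ if $j>p$. The sign depends on neither $i$ nor $\omega$, so $J_R\varphi_p(y)\ne0$. Taking $p=0$ and $\omega=1$ proves the claim for $P_T$.

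Finally, take $p=1$, and let $h$ be any exponential polynomial that is positive on $(0,\infty)$. Every term of (3) has order at least $R$ at $y$. By linearity in the weight,
$$J_RG_h(y)=J_R\varphi_1^\omega(y),\qquad\text{where }\omega(v)=h(y+a-v)\text{ with } y \text{ held fixed}.\tag{16}$$
This weight is positive on $[0,y]$. So $G_h$ has order exactly $R$, and the sign of its leading jump does not depend on $h$. The claim for $P_\Delta$ follows from (4). ∎

**Corollary 3.1.** *Suppose that $0<b/a<1$ is rational with reduced denominator $q$. Then $P_\Delta$ fails to be analytic exactly at the points $2a+b+ia/q$, $i=0,1,\dots$. For every integer $n\ge1$, a piecewise analytic formula on $(2a+b,\,2a+b+na)$ needs $nq$ pieces, and this number suffices.*

*Proof.* Modulo $a$, the multiples of $b$ run through all multiples of $a/q$. Since $a>b$, the condition $j\le k$ follows from $kb-ja\ge0$. Thus $\mathcal B=\{ia/q:i\ge0\}$. Apply Theorems 2 and 3. ∎

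**Corollary 3.2.** *Suppose that $a>b>0$ and $b/a$ is irrational.*

1. *$P_\Delta$ is not $C^\infty$ on any open subinterval of $(2a+b,\infty)$.*
2. *The delay CDF and the time-stationary AoI CDF are not $C^\infty$ on any open subinterval of $(a+b,\infty)$.*
3. *The PAoI quantile function is not $C^\infty$ on any open subinterval of $(0,1)$.*

*Proof.* The multiples of $b$ are dense modulo $a$, so $\mathcal B$ is dense in $[0,\infty)$. Theorem 3 gives the claims for $P_\Delta$ and $P_T$.

In a stable, stationary and ergodic system that delivers all updates in order, the AoI density is $\lambda(P_T-P_\Delta)$ [3, Theorem 10]. Consider the points $t=a+b+kb-ja>a+b$ with $j\ge1$. They are dense, since the points with $j\le0$ form a locally finite set. At such a point, $P_T$ has order $k-j+3$. The function $P_\Delta$ either vanishes near $t$ or has order $R_1(k,j+1)=k-j+2$. In both cases the difference has finite order.

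Since $P_\Delta$ is continuous, its quantile function is a right inverse of it, and hence injective. If the quantile function were smooth on an interval, its derivative would be nonzero somewhere in that interval. Then $P_\Delta$ would be its smooth local inverse, contradicting the first claim. ∎

Three nodes are necessary for this behavior. The PAoI CDF is piecewise analytic for a single exponential or deterministic node, and for both two-node lines that start with an exponential node [1], [3]. A deterministic node followed by an exponential one is Theorem 2 with $b=0$. Two deterministic nodes have the departure times of the slower node alone, shifted by the other service time [8].

## V. PAoI distribution with exponential nodes upstream

We now take the longest lines mentioned in [1], namely $K$ exponential nodes followed by a deterministic one, and append one more link and processor.

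**Theorem 4.** *Place $K\ge1$ independent exponential FCFS nodes, with infinite buffers and rates $\nu_i>\lambda$, before the D–M–D tandem. The PAoI CDF is piecewise analytic if and only if $a\le b$ or $b/a$ is rational. If $a>b>0$ and $y=kb-ja\in\mathcal B$ with $k\ge0$ minimal, its order at $2a+b+y$ is $R_1(k,j)+K$.*

*Proof.* Let $g_l$ now denote the arrival time of packet $l$ at the first deterministic node, so that (2) still holds. We use the theorems of Burke and Reich [19, Secs. 2.1–2.2]. The times that packet $1$ spends at the upstream nodes are independent exponentials of rates $\nu_i-\lambda$. They are independent of the intervals $g_l-g_{l+1}$, $l\ge1$, which are independent exponentials of rate $\lambda$. Let $H$ be the sum of these upstream times. The PAoI is $H+r_0-g_1$.

Let $\sigma\in\{0,\dots,K\}$ be the position of packet $0$ at time $g_1$, where $0$ means that it has not yet been generated. The pair $(H,\sigma)$ is determined by the upstream times of packet $1$ and by the interarrival and service times of packet $0$. It is therefore independent of the intervals above. Given the upstream history until $g_1$, the time $g_0-g_1$ is a sum of independent exponentials determined by $\sigma$. Its CDF $h_\sigma$ is a positive exponential polynomial on $(0,\infty)$.

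Let $w_\sigma$ be the density of $H$ restricted to the event that the position is $\sigma$. Conditioning on $(H,\sigma)$ gives
$$P_\Delta(2a+b+y)=\sum_\sigma(w_\sigma*G_{h_\sigma})(y),\qquad (w*G)(y)=\int_0^yw(y-v)G(v)\,dv .$$
The positions of packets $1$ and $0$ form a finite Markov chain with absorption time $H$, so each $w_\sigma$ extends to an entire function. Convolution with an entire function preserves piecewise analyticity. Theorem 2 therefore gives the "if" part.

The $w_\sigma$ are nonnegative, and their sum is asymptotic to a positive multiple of $v^{K-1}$ as $v\downarrow0$. Hence $w_\sigma^{(i)}(0)=0$ for $i<K-1$, while the numbers $w_\sigma^{(K-1)}(0)$ are nonnegative and not all zero. Wherever $G$ is $C^{s-1}$,
$$(w*G)^{(s)}=\sum_{i<s}w^{(i)}(0)\,G^{(s-1-i)}+w^{(s)}*G,$$
and the last term is continuous.

Let $a>b>0$ and $R=R_1(k,j)$. It follows that all jumps of order below $R+K$ vanish, and that the jump of order $R+K$ is
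$$\sum_\sigma w_\sigma^{(K-1)}(0)\,J_RG_{h_\sigma}(y).$$
By (16), the jumps in this sum are nonzero and have one sign, so the sum is nonzero. When $b/a$ is irrational, $\mathcal B$ is dense, which gives the "only if" part. ∎

## VI. Examples

Take the default parameters of [1], namely $\lambda=0.5$, $\mu=1$ and $b=0.8$, and add an encoder with $a=1$. The PAoI is at least $2.8$, and its CDF changes analytic form every $0.2$ time units. Theorem 3 gives the following orders.

| PAoI threshold | 2.8 | 3.0 | 3.2 | 3.4 | 3.6 | 3.8 |
|---|---|---|---|---|---|---|
| $(k,j)$ | $(0,0)$ | $(4,3)$ | $(3,2)$ | $(2,1)$ | $(1,0)$ | $(0,-1)$ |
| First derivative of $P_\Delta$ that jumps | 1 | 4 | 4 | 2 | 2 | 2 |

Changing $b$ to $0.801$ raises the number of pieces per time unit from $5$ to $1000$. With $b=1/\sqrt2$, no analytic expression agrees with the CDF on any open interval of its support. Without the encoder, each of these three systems needs at most one piece per interval of length $b$.

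## VII. Conclusions and future work

The piecewise formulas of [1] cannot be extended to all lines of exponential and deterministic FCFS nodes, even if arbitrary analytic special functions are allowed. They fail with three nodes, at every stable load, whenever the first deterministic node is slower than the last and their service times are incommensurate. A deterministic node that is not last does not by itself cause this failure. For $a<b$, the distribution is still a piecewise exponential polynomial, although we have not given its coefficients in closed form.

The obstruction concerns exact formulas for the CDF. It does not exclude transforms, infinite series or accurate approximations, since in any bounded interval only finitely many singularities have order below a given value. Equations (7) and (8) could be a basis for approximations with error guarantees. Another open problem is to classify lines with several links between two processors, or with more than two processors.
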